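# Completeness of Switched Monitors for Linear Constraints on Petri Nets With Uncontrollable Transitions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Linear constraints are transformed so that a Petri net supervisor can enforce the result. This work determines what such supervisors can achieve. The plant is any fully observable Petri net, bounded or not, and the legal-marking set is any logic expression of linear constraints with integer weights. First, every labeled Petri net supervisor, even a nondeterministic one with silent transitions, is shown to be replaceable by a *switched monitor* that is at least as permissive. A switched monitor consists of finitely many monitor places and a finite control that counts modulo a constant and can switch monitors off. The result holds even when no logic expression describes the admissible-marking set. Second, a necessary and sufficient condition is derived for the existence of an optimal Petri net supervisor. Third, switching is shown to be unnecessary when the optimal closed loop is reversible. Finally, for each fixed downward-closed admissible-marking set, the existence of an optimal Petri net supervisor is proved decidable exactly when a certain graph on the places is acyclic. It is undecidable already for one linear constraint and one uncontrollable transition.

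## Glossary of Symbols

| | |
|---|---|
| $(N,m_0)$ | the plant, with places $P$ and transitions $T=T_c\cup T_u$ |
| $\Delta(t)$ | the effect of transition $t$ |
| $L(N)$ | the set of firing sequences from $m_0$ |
| $m_\sigma$ | the marking reached from $m_0$ by $\sigma$ |
| $\mathbf 1_p$ | the unit vector of place $p$ |
| $\mathbb N^U$ | the nonnegative integer vectors that vanish outside $U$ |
| $(\omega,k)$ | the linear constraint $\omega\cdot m\le k$ |
| $\mathcal L$, $\mathcal A$ | the legal-marking set and its admissible-marking set |
| $L^{\rm opt}$ | the set of firing sequences that stay in $\mathcal A$ |
| $L(H/N)$ | the closed-loop language under supervisor $H$ |
| $e(\rho)$ | the last marking of run $\rho$, restricted to $P$ |
| $E(V)$ | the set of all $e(\rho)$ for runs $\rho$ of a net system $V$ |
| $U_B(\rho)$ | the places of $P$ that exceed $B$ tokens at some time on $\rho$ |

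## I. INTRODUCTION

The forbidden state problem for a Petri net with uncontrollable transitions is usually attacked in two stages. The given linear constraints are transformed into constraints that only admissible markings satisfy. The new constraints are then implemented by a supervisor that is itself a Petri net, so that the closed loop can be analyzed with the same tools as the plant. This paper asks whether anything is lost by proceeding in this way, and when the second stage can be carried out optimally.

Giua *et al.* [2] and Yamalidou *et al.* [3] enforce a conjunction of linear constraints with one *monitor place* per constraint. Moody and Antsaklis [4] treat uncontrollable transitions by strengthening the constraints, which may sacrifice permissiveness. Wang *et al.* [1] study exact transformation and obtain disjunctions. They observe that the disjuncts cannot be transformed one at a time, since a firing sequence may leave one disjunct and enter another. More general logic expressions are left open in [1].

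The passage from one disjunct to another is also the obstacle in the second stage. A monitor place cannot hold a negative number of tokens, so it cannot follow a constraint through an arbitrarily large violation. Iordache *et al.* [5], [6] and Ma *et al.* [7] construct optimal supervisors for disjunctions under boundedness assumptions, the latter from monitors and a switcher. Constraints with floor operators are treated in [8]. These works give sufficient conditions. In the other direction, Giua and DiCesare [9] show that a supervisory control problem on a Petri net need not have a Petri net solution.

A general Petri net supervisor has resources that monitors lack. It can store information about the history, guess, run silent computations, and weakly compute nonlinear functions. Moreover, with weights of both signs the admissible-marking set need not be semilinear. One might therefore expect general supervisors to be more permissive than those built from linear constraints. We prove that they are not.

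The closest mathematical results concern separation. Leroux [10] shows that nonreachability is witnessed by semilinear invariants, and Guttenberg *et al.* [11] separate disjoint reachability sets by semilinear sets. A semilinear separator does not yield a supervisor, because its inequalities may be violated without bound before they are needed. Czerwiński *et al.* [12] separate disjoint coverability languages by finite automata. This applies to nonnegative weights, but not to a constraint such as $m(q)-m(p)\le0$. Our main technical step is to choose the separating inequalities so that they are nearly satisfied *along the whole run*.

The contributions are as follows. All transitions are assumed observable.

1) For any plant and any logic expression of linear constraints, each Petri net supervisor can be effectively replaced by a switched monitor that is at least as permissive (Theorem 2).

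2) An optimal Petri net supervisor exists if and only if there are finitely many admissible conjunctions of linear constraints and congruences with the following property: each admissible firing sequence ends in one of them whose inequalities it has never violated by more than a fixed amount. Determinism of an optimal supervisor can be preserved (Theorem 3).

3) If the optimal closed loop is reversible, an optimal Petri net supervisor, when one exists, needs no switching. This holds for arbitrary legal-marking sets (Theorem 4).

4) The downward-closed admissible-marking sets for which the existence of an optimal Petri net supervisor is decidable are characterized (Theorem 5). Nonnegative weights, as used in [1], always give downward-closed sets.

Section II fixes the notation. Section III proves a covering theorem for the runs of a Petri net, and Section IV applies it to supervisors. Section V gives examples, and Section VI concludes.

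## II. PRELIMINARIES

A Petri net $N=(P,T,Pre,Post)$ may have weighted arcs and self-loops. A transition $t$ is enabled at $m\in\mathbb N^P$ if $m\ge Pre(t)$. Its firing adds the *effect* $\Delta(t)=Post(t)-Pre(t)$. A sequence that can fire at a marking can also fire at every larger marking.

A *linear constraint* $(\omega,k)$ has $\omega\in\mathbb Z^P$ and $k\in\mathbb Z$. A *logic expression* is a finite Boolean combination of linear constraints. Except in Section IV-C, the legal-marking set $\mathcal L$ is given by a logic expression. The *admissible-marking set* $\mathcal A$ consists of the markings from which every sequence of uncontrollable transitions, including the empty one, leads into $\mathcal L$. We assume $m_0\in\mathcal A$ and put

$$L^{\rm opt}=\{\sigma\in L(N)\mid m_\tau\in\mathcal A\text{ for every prefix }\tau\text{ of }\sigma\}.$$

*Definition* 1: A *net supervisor* is a marked Petri net $H$ whose transitions are labeled by elements of $T$ or are silent. Let $L(H)$ be the set of label sequences of its firing sequences, and let $L(H/N)=L(H)\cap L(N)$. We say that $H$ *enforces* $\mathcal L$ if, for all $\sigma\in L(H/N)$,

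1) $m_\sigma\in\mathcal L$; and
2) $\sigma t\in L(H/N)$ whenever $t\in T_u$ and $\sigma t\in L(N)$.

These conditions imply $L(H/N)\subseteq L^{\rm opt}$. The supervisor is *optimal* if $L(H/N)=L^{\rm opt}$, in which case it enforces $\mathcal L$. It is *deterministic* if it has no silent transitions and, at each reachable marking, enabled transitions with equal labels have equal effects.

Supervisors that read plant places are included, since $H$ may contain a copy of $N$. The *product* $H\times N$ has the places of both nets, and in it each transition of $H$ fires together with its label. Its label sequences form $L(H/N)$.

We use the following classical facts.

- A quasi-order is a *well-quasi-order* if every infinite sequence has an infinite ascending subsequence. Finite products of well-quasi-orders are well-quasi-orders (Dickson). So is the subword order on words over a well-quasi-order (Higman).
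- A rational linear image of a rational polyhedral cone is such a cone. The integer points of such a cone form a finitely generated monoid (Gordan). A linear form that is nonnegative on $\{x\mid \ell_1(x)\ge0,\dots,\ell_n(x)\ge0\}$ is a nonnegative combination of the forms $\ell_i$ (Farkas). See [13].
- A set of markings defined by a Boolean combination of linear constraints and congruences is effectively *semilinear*. That is, it is a finite union of sets $c+\mathbb Nq_1+\dots+\mathbb Nq_n$ with $c,q_i\in\mathbb N^P$ [14].
- Reachability in Petri nets is decidable [15], and hence so is reachability of a semilinear set.

## III. COVERING THE RUNS OF A PETRI NET BY LINEAR CONSTRAINTS

In this section, $V$ is any marked net whose places include $P$. A *run* is a firing sequence from its initial marking. The *end* $e(\rho)$ of a run is its last marking restricted to $P$, and $E(V)$ is the set of all ends.

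### A. Cells and Effect Automata

*Definition* 2: A *cell* is given by a finite set $W$ of linear constraints, a modulus $\mu\ge1$, and a vector $\bar m$. It denotes the set

$$D=\{m\in\mathbb N^P\mid m\equiv\bar m \pmod\mu,\ \ \omega\cdot m\le k\text{ for all }(\omega,k)\in W\}.$$

The vectors $\omega$ occurring in $W$ are its *weight vectors*.

*Definition* 3: An *effect automaton* $G$ is a nondeterministic finite automaton whose edges are labeled by effects of transitions of $V$ and whose states are all accepting. It *accepts* a run if it can read the run's sequence of effects. It *bounds* $\omega\in\mathbb Z^P$ if $\omega\cdot e(\rho)$ is bounded above over the accepted runs $\rho$ of $V$.

Prefixes of accepted runs are accepted. Hence such a bound holds at every marking visited by an accepted run.

### B. Pumping Along a Sequence of Runs

*Lemma* 1: Every infinite sequence of runs of $V$ has an infinite subsequence, with ends $e_1,e_2,\dots$, for which there are a finite set $\Omega\subseteq\mathbb Z^P$, an integer $\mu\ge1$, and an effect automaton $G$ with the following properties. Put

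$$K=\{u\in\mathbb Z^P\mid\omega\cdot u\le0\text{ for all }\omega\in\Omega\}.$$

a) $G$ accepts all runs of the subsequence and bounds every $\omega\in\Omega$.

b) $K\subseteq\mathbb N^P$, and $e_{n+1}-e_n\in\mu K$ for all $n$. For each $\omega\in\Omega$, the sequence $\omega\cdot e_n$ is constant or strictly decreasing. In the latter case $\omega$ is called *falling*.

c) Let $x\in e_1+\mu K$ and $u\in K$, with $\omega\cdot u<0$ for every falling $\omega$. Then there is an integer $\nu\ge1$ such that $x+r\nu u\in E(V)$ for all large integers $r$.

*Proof*: The proof has six steps.

*Step 1: Factoring the runs.* Choose an infinite subsequence whose ends have an affine hull of least dimension. On these ends, every linear form either is constant or takes each value only finitely often. Otherwise a level set of the form would give a subsequence of smaller dimension.

Encode a run by its last marking together with its word of pairs (marking, transition fired there). Compare pairs by $\le$ on markings and by equality on transitions. By the lemmas of Dickson and Higman, we may pass to an ascending subsequence $\rho_0,\rho_1,\dots$, with ends $e_0,e_1,\dots$.

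Let $\rho_0$ fire $t_1,\dots,t_h$ through the markings $c_0,\dots,c_h$ of $V$. For $n\ge1$, the embedding of $\rho_0$ gives a factorization

$$\rho_n=\alpha_{n,0}\,t_1\,\alpha_{n,1}\cdots t_h\,\alpha_{n,h},$$

where $\alpha_{n,j}$ leads from $c_j+v_{n,j}$ to $c_j+v_{n,j+1}$, with $v_{n,0}=0$ and all $v_{n,j}\ge0$.

*Step 2: The cone.* Call a place $p$ of $V$ *$j$-free* if $v_{n,j}(p)+v_{n,j+1}(p)>0$ for some $n$, or if $p$ is unbounded over the markings visited by the factors $\alpha_{n,j}$, $n\ge1$. Restrict these markings to the places that are not $j$-free. The restrictions are the vertices of a finite graph $G_j$. Its edges $(y,t,y')$ are the restrictions of the steps of the factors $\alpha_{n,j}$, and its *root* is the restriction of $c_j$. Each $\alpha_{n,j}$ traces a closed walk at the root, so $G_j$ is strongly connected.

A *flow* $g$ assigns a rational number to each edge of $G_0,\dots,G_h$, with inflow equal to outflow at every vertex. For $0\le j\le h+1$, put

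$$v_j(g)=\sum_{i<j}\ \sum_{(y,t,y')\text{ in }G_i}g(y,t,y')\,\Delta(t),$$

and let $v(g)$ be the restriction of $v_{h+1}(g)$ to $P$. Define the polyhedral cone

$$C=\{g\text{ a flow}\mid g\ge0,\ v_j(g)\ge0\text{ for all }j\}.$$

The edge counts of $\rho_n$ form an integer flow $g^n\in C$, with $v_j(g^n)=v_{n,j}$ and $v(g^n)=e_n-e_0$.

Choose $\Omega$ so that $v(C)=\{u\in\mathbb Q^P\mid\omega\cdot u\le0\text{ for all }\omega\in\Omega\}$. Then $K\subseteq\mathbb N^P$. Since $K$ is finitely generated, there is $\mu\ge1$ such that

$$\text{every vector of }\mu K\text{ equals }v(g)\text{ for an integer flow }g\in C.\tag{1}$$

For $\omega\in\Omega$ we have $\omega\cdot e_n\le\omega\cdot e_0$. By Step 1, either $\omega\cdot e_n=\omega\cdot e_0$ for all $n$, or $\omega\cdot e_n\to-\infty$. The vectors of the second kind will be the falling ones.

*Step 3: Proof of a).* Let $G$ consist of $G_0,\dots,G_h$, together with an edge for $t_j$ from the root of $G_{j-1}$ to the root of $G_j$. Label each edge by the effect of its transition, and start at the root of $G_0$. Then $G$ accepts every $\rho_n$.

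Let $\rho$ be any accepted run, and let $y$ be its last marking. Take a path of $G$ that reads $\rho$ and stops in $G_j$. Extend it by a shortest path to the root of $G_j$. The edge counts of the extended path form a flow $g\ge0$.

For $i\le j$, the run visits $c_i+v_i(g)$, so $v_i(g)\ge-c_i$. For $i>j$, the vector $v_i(g)$ differs from $y\ge0$ by an amount bounded independently of $\rho$. Thus all the forms that define $C$ are bounded below at $g$, uniformly in $\rho$.

For $\omega\in\Omega$, Farkas' lemma expresses $-\omega\cdot v(\cdot)$, on the space of flows, as a nonnegative combination of these forms. Hence $\omega\cdot v(g)$ is uniformly bounded above. So is $\omega\cdot e(\rho)$, because $e(\rho)-v(g)$ is bounded.

*Step 4: Filling the free places.* For $w,w'\ge0$, write $w\Rightarrow_jw'$ if $c_j+w'$ is reachable from $c_j+w$. This relation is reflexive and transitive. It is also additive: if $w_1\Rightarrow_jw_1'$ and $w_2\Rightarrow_jw_2'$, then $w_1+w_2\Rightarrow_jw_1'+w_2\Rightarrow_jw_1'+w_2'$. In particular, $v_j(g)\Rightarrow_jv_{j+1}(g)$ for every $j$ and every finite sum $g$ of flows $g^n$.

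Let $p$ be $j$-free. We claim that there are such a sum $g$ and a vector $z\ge0$ with

$$v_j(g)\Rightarrow_jz\Rightarrow_jv_{j+1}(g),\qquad z(p)>0.$$

If $p$ is marked in $v_{n,j}$ or $v_{n,j+1}$, take $g=g^n$ and let $z$ be that vector. Otherwise $p$ is unbounded. Dickson's lemma then gives a marking $y$ on some $\alpha_{n,j}$ and a marking $y+\delta$ on some $\alpha_{n',j}$, with $\delta\ge0$ and $\delta(p)>0$. Exchanging the remainders of the two factors at these markings gives

$$v_{n',j}\Rightarrow_jv_{n,j+1}+\delta,\qquad v_{n,j}+\delta\Rightarrow_jv_{n',j+1}.$$

So the claim holds with $g=g^n+g^{n'}$ and $z=v_{n,j}+v_{n,j+1}+\delta$.

Add up these flows over all pairs $(j,p)$. Add further flows $g^n$ until every edge has a positive value, and multiply by $\mu$. We obtain a flow $f$, equal to $\mu$ times a sum of flows $g^n$ and positive on every edge, and vectors $z_j\ge0$ such that

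$$v_j(f)\Rightarrow_jz_j\Rightarrow_jv_{j+1}(f),\qquad z_j(p)\ge1\text{ for all }j\text{-free }p.\tag{2}$$

Now let $a\in C$ be any integer flow that is positive on every edge. Then, for all large $s$ and all $j$,

$$v_j(a)+sz_j\Rightarrow_jv_{j+1}(a)+sz_j.\tag{3}$$

Indeed, by Euler's theorem, some closed walk at the root of $G_j$ has the edge counts prescribed by $a$. Fire its transitions from $c_j+v_j(a)+sz_j$. On the places that are not $j$-free, the marking is always at least the current vertex, which suffices for the next transition. Each $j$-free place starts with at least $s$ tokens, which suffices when $s$ is large.

*Step 5: Proof of c).* Let $x\in e_n+\mu K$ for any $n\ge1$. By (1), $x=e_0+v(g)$ for an integer flow $g\in C$. Let $u$ be as in c).

If $\omega\in\Omega$ is not falling, then $\omega\cdot v(f)=0$. If it is falling, then $\omega\cdot u<0$. Hence $\nu u-2v(f)\in\mu K$ for a large multiple $\nu$ of $\mu$. By (1), this vector equals $v(d)$ for an integer flow $d\in C$.

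Put $a=d+f$ and $a'=g+f$. Both are positive on every edge and do not depend on $r$. Consider

$$g^*=a'+ra+(r-1)f=g+r(d+2f).$$

Take $r$ so large that (3) holds for $a$ and $a'$ with $s=r-1$. Apply (2), then (3) once for $a'$ and $r$ times for $a$, and then (2) again:

$$\begin{aligned}
v_j(g^*)&\Rightarrow_j v_j(a')+rv_j(a)+(r-1)z_j\\
&\Rightarrow_j v_{j+1}(a')+rv_{j+1}(a)+(r-1)z_j\\
&\Rightarrow_j v_{j+1}(g^*).
\end{aligned}$$

Join these sequences for $j=0,\dots,h$ by $t_1,\dots,t_h$. The result is a run with end $e_0+v(g^*)=x+r\nu u$.

*Step 6: Proof of b).* Keep $\Omega$, $\mu$, and $G$. Thin out $\rho_1,\rho_2,\dots$ until all ends are congruent modulo $\mu$ and every sequence $\omega\cdot e_n$ that tends to $-\infty$ is strictly decreasing. This gives b) and preserves a) and c). ∎

### C. The Covering Theorem

*Theorem* 1: Let $Y\subseteq\mathbb N^P$ be a finite union of sets $E(V')$, where each $V'$ is a marked net, and suppose that $E(V)\cap Y=\varnothing$. Then there are finitely many pairs $(D_i,G_i)$, each a cell and an effect automaton for $V$, such that

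1) $D_i\cap Y=\varnothing$, and $G_i$ bounds every weight vector of $D_i$; and
2) for every run $\rho$ of $V$, there is an $i$ such that $G_i$ accepts $\rho$ and $e(\rho)\in D_i$.

*Proof*: Call a pair *good* if it satisfies 1). Say that it *covers* a run if its automaton accepts the run and its cell contains the end. Suppose that no finite set of good pairs covers all runs. There are countably many good pairs. Enumerate them, and choose the $n$th run so that none of the first $n$ pairs covers it. Each good pair then covers only finitely many terms of this sequence.

Apply Lemma 1 to the sequence. The set $e_n+\mu K$ is the cell with residue $e_n$ and constraints $(\omega,\omega\cdot e_n)$, $\omega\in\Omega$. Paired with $G$, it covers all runs of the subsequence from the $n$th on, so this pair is not good. Since $G$ bounds every $\omega\in\Omega$, there is a marking

$$x_n\in(e_n+\mu K)\cap Y.$$

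For $\omega\in\Omega$ we have $\omega\cdot x_n\le\omega\cdot e_n$. These integers are therefore bounded above, and they tend to $-\infty$ if $\omega$ is falling. Pass to a subsequence on which all $x_n$ lie in the same set $E(V')$ and every $\omega\cdot x_n$ is nonincreasing, and strictly decreasing if $\omega$ is falling.

Choose runs of $V'$ with these ends, and apply Lemma 1 to them. Let $x$ and $x+u$ be the first two ends of the resulting subsequence. By b) for $V'$, the pair $(x,u)$ satisfies the hypothesis of c) for $V'$. It also satisfies the hypothesis of c) for $V$. Indeed, $x\in e_1+\mu K$, and $\omega\cdot u\le0$ for all $\omega\in\Omega$, with strict inequality for falling $\omega$.

Let $\nu$ and $\nu'$ be the two integers given by c). For large $r$, the marking $x+r\nu\nu'u$ lies in both $E(V)$ and $E(V')$. This contradicts $E(V)\cap Y=\varnothing$. ∎

*Corollary* 1: Let $S\supseteq E(V)$ be downward closed. Then there is $B\in\mathbb N$ such that $e(\rho)+\mathbb N^{U_B(\rho)}\subseteq S$ for every run $\rho$.

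*Proof*: The complement of $S$ is a finite union of sets $c+\mathbb N^P$, each of which is a reachability set. Apply Theorem 1, and let $(D,G)$ be one of the pairs, with modulus $\mu$.

Among the vectors $u\in\mathbb N^P$ with $\omega\cdot u\le0$ for all weight vectors $\omega$ of $D$, choose one with the largest support $U$. The ends of runs accepted by $G$ lie in a polyhedron defined by $m\ge0$ and by upper bounds on these $\omega\cdot m$. All its recession directions vanish outside $U$, so the places outside $U$ are bounded on it.

Let $B$ exceed these bounds for all pairs. If $(D,G)$ covers $\rho$, then $U_B(\rho)\subseteq U$ and $e(\rho)+\mathbb N\mu u\subseteq D\subseteq S$. The claim follows by downward closure. ∎

*Remark of Section III*: The order on runs in Step 1 is due to Jančar [16] and Leroux [10]. The graphs, flows, and Euler walks come from the classical reachability decomposition, as interpreted by Leroux and Schmitz [17]. The exchange in Step 4 follows Leroux's intraproductions [18]. Statements similar to c) appear in [11], [19], and half-spaces and modular counting are combined in the regular separators of [20]. What is added here is that one cone serves for both a) and c), together with the resulting cover of entire runs.

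## IV. TRANSFORMATION FROM NET SUPERVISORS TO SWITCHED MONITORS

### A. Switched Monitors

*Definition* 4: A *switched monitor* consists of cells $D_1,\dots,D_s\subseteq\mathcal A$ and a *tolerance* $b\in\mathbb N$. The cell $D_i$ is *active* after $\sigma\in L(N)$ if

$$\omega\cdot m_\tau\le k+b$$

for every constraint $(\omega,k)$ of $D_i$ and every prefix $\tau$ of $\sigma$. The sequence $\sigma$ is *certified* if $m_\sigma$ lies in a cell that is active after $\sigma$. The switched monitor permits all uncontrollable transitions. It permits a controllable transition $t$ after $\sigma$ exactly when $\sigma t$ is certified.

This structure is related to the monitor-switcher of [7]. Here a cell that has been switched off is never switched on again, and no boundedness is assumed.

*Property* 1: The closed-loop language of a switched monitor equals $L(H/N)$ for a net supervisor $H$ that enforces $\mathcal L$.

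*Proof*: Give $H$ one monitor place for each constraint of each cell. Add a one-token state machine that stores the plant marking modulo a common multiple of the moduli, together with a set $J$ of cell indices. Initially $J$ contains the cells that are active after the empty sequence. While $i\in J$, the monitor of a constraint $(\omega,k)$ of $D_i$ holds $k+b-\omega\cdot m$ tokens.

A transition labeled $t$ updates the residue, replaces $J$ by a subset $J'$, and adds $-\omega\cdot\Delta(t)$ to each monitor of the cells in $J'$. If $t$ is controllable, the transition is replaced by one copy for each $i\in J'$ whose congruence holds at the new residue. Self-loops on this copy require that every monitor of $D_i$ hold at least $b$ tokens after the firing.

All cells in $J$ are active. If the largest possible $J'$ is always chosen, then $J$ is exactly the set of active cells. Thus the two languages agree. Controllable firings lead into $\mathcal A$, and uncontrollable firings preserve $\mathcal A$ and are always permitted. Hence $H$ enforces $\mathcal L$. ∎

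The net $H$ is nondeterministic, but a fixed priority resolves its choices: keep as many cells as possible.

### B. Completeness and Optimal Supervisors

*Lemma* 2: The set $\mathbb N^P\setminus\mathcal A$ is effectively a finite union of reachability sets of marked nets with places $P$.

*Proof*: Write the complement of $\mathcal L$ as a finite union of sets $c+\mathbb Nq_1+\dots+\mathbb Nq_n$. For each of them, take the net with initial marking $c$, one source transition for each $q_i$, and the reverses of all uncontrollable transitions. Source firings can be moved to the front of any run. So the reachable markings are exactly those from which uncontrollable transitions of $N$ can lead into that set. ∎

These reachability sets need not be semilinear. For instance, take the net of Hopcroft and Pansiot [21], reverse its transitions, make them uncontrollable, and forbid its initial marking. No logic expression describes the resulting set $\mathcal A$. The next theorem applies nevertheless.

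*Theorem* 2: Let $\mathcal L$ be given by a logic expression of linear constraints, and let $H$ be any net supervisor that enforces $\mathcal L$. Then some switched monitor certifies every sequence of $L(H/N)$. It enforces $\mathcal L$ and permits every firing sequence that $H$ permits. It can be computed from the plant, $\mathcal L$, and $H$.

*Proof*: Let $V=H\times N$. Then $E(V)\subseteq\mathcal A$. By Lemma 2, Theorem 1 applies with $Y=\mathbb N^P\setminus\mathcal A$. It gives pairs $(D_i,G_i)$ with $D_i\subseteq\mathcal A$. Choose $b$ such that $\omega\cdot e(\rho)\le k+b$ for every $i$, every constraint $(\omega,k)$ of $D_i$, and every run $\rho$ accepted by $G_i$.

Let $\sigma\in L(H/N)$ be the label sequence of a run $\rho$, and let $(D_i,G_i)$ cover $\rho$. Since $G_i$ accepts all prefixes of $\rho$, the cell $D_i$ is active after $\sigma$. It also contains $m_\sigma$. So $\sigma$ is certified. As $L(H/N)$ is prefix closed, the switched monitor permits all its sequences, and it enforces $\mathcal L$ by Property 1.

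To compute such a monitor, enumerate all finite lists of cells and all tolerances until the following two tests succeed.

1) Each cell is contained in $\mathcal A$. By Lemma 2, this is a finite set of reachability questions.

2) Each sequence of $L(H/N)$ is certified. For each cell, add to $V$ a copy of $P$ that follows the plant up to a freely chosen moment and is then frozen. An uncertified sequence exists exactly when this net can reach a marking with the following property: for every $i$, either the plant marking is outside $D_i$, or the $i$th copy violates a constraint of $D_i$ by more than $b$. This is reachability of a semilinear set.

Both tests are decidable, and the first part of the proof shows that the enumeration stops. ∎

*Remark*: In [1], a policy is called optimal if it reaches exactly the admissible markings that the plant can reach. Theorem 2 covers this notion too, since it loses no firing sequence.

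*Theorem* 3: Let $\mathcal L$ be given by a logic expression of linear constraints.

1) An optimal net supervisor exists if and only if some switched monitor certifies every sequence of $L^{\rm opt}$.

2) If a deterministic optimal net supervisor exists, then there is a deterministic optimal one of the form in Property 1, in which the sets $J'$ are prescribed by a deterministic finite automaton that reads the plant transitions.

*Proof*: Statement 1) follows from Theorem 2 and Property 1.

For 2), let $H$ be deterministic and optimal. Take $V$, the pairs $(D_i,G_i)$, and $b$ from the proof of Theorem 2. Let $S$ be the set of markings of $V$ at which enabled transitions with equal labels have equal effects. This set is downward closed and contains all reachable markings. Apply Corollary 1, with all places of $V$ in the role of $P$, to obtain $B$.

Consider the finite automaton that stores the marking of $V$, writing $\infty$ for each place that has ever exceeded $B$. Suppose that it has read $\sigma$ and that $\sigma t\in L^{\rm opt}$. By the choice of $B$, all transitions labeled $t$ that are enabled at the stored vector have the same effect. The transition fired by the actual run is one of them. Hence the automaton can determine that effect and update its vector.

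Feed these effects to the subset constructions of the automata $G_i$. This gives a deterministic finite automaton that computes, for $\sigma\in L^{\rm opt}$, the set $J(\sigma)$ of those $i$ for which $G_i$ accepts a run with label sequence $\sigma$. Clearly $J(\sigma t)\subseteq J(\sigma)$. Add this automaton to the control in Property 1, and prescribe $J'=J(\sigma t)$.

The resulting net is deterministic, because the copies of a transition have equal effects. It permits all of $L^{\rm opt}$, because the cells in $J(\sigma)$ are active and one of them contains $m_\sigma$. Its closed-loop language is contained in that of the switched monitor, and hence in $L^{\rm opt}$. ∎

### C. Reversible Closed Loops

In this subsection, $\mathcal L$ is an arbitrary set of markings. It may, for instance, be defined by a deadlock avoidance requirement. Put $R=\{m_\sigma\mid\sigma\in L^{\rm opt}\}$. The optimal closed loop is *reversible* if every sequence of $L^{\rm opt}$ has an extension in $L^{\rm opt}$ that ends at $m_0$.

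*Theorem* 4: If the optimal closed loop is reversible, the following statements are equivalent.

1) An optimal net supervisor exists.
2) $R$ is a finite union of cells such that, for each of their weight vectors $\omega$, the value $\omega\cdot m$ is bounded above on $R$.
3) There is a deterministic optimal supervisor of the form in Property 1 that never switches a cell off.

*Proof*: Assume 1), and let $V$ be the product with an optimal supervisor. The set $\Pi=\{u\in\mathbb Z^P\mid R+u\subseteq R\}$ is a submonoid of $\mathbb N^P$. Write $x\preceq y$ if $y-x\in\Pi$. We show that $\preceq$ is a well-quasi-order on $R$.

Let $x_n=m_{\sigma_n}$ with $\sigma_n\in L^{\rm opt}$. Let $X_n$ be the downward closure of the set of markings of $V$ reached with label sequence $\sigma_n$. Every downward-closed set of markings is the downward closure of finitely many vectors over $\mathbb N\cup\{\infty\}$. So the lemmas of Dickson and Higman give an infinite subsequence on which $X_n$ is ascending.

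If $X_i\subseteq X_j$, then every continuation of $\sigma_i$ in $L^{\rm opt}$ is also a continuation of $\sigma_j$. By reversibility, the continuations of $\sigma_i$ reach all of $R$. Hence $R+x_j-x_i\subseteq R$, that is, $x_i\preceq x_j$.

It follows that $R=F+\Pi$ for a finite set $F$. The monoid $\Pi$ is generated by its irreducible nonzero elements. Their translates by $m_0$ form an antichain in $R$, so there are finitely many of them.

Let $K=\{u\in\mathbb Z^P\mid\omega\cdot u\le0,\ \omega\in\Omega\}$ be the set of integer points of the cone spanned by $\Pi$, with $\Omega$ finite. Choose $\mu$ with $\mu K\subseteq\Pi$. Reducing the coefficients of the generators modulo $\mu$ gives $\Pi=F'+\mu K$ with $F'$ finite. Thus $R$ is a finite union of cells $x+\mu K$, and each $\omega\cdot m$, $\omega\in\Omega$, is bounded above on $R$. This proves 2).

Given 2), a large tolerance keeps all cells active along $L^{\rm opt}$. Prescribing $J'=J$ in Property 1 then gives 3). Finally, 3) implies 1). ∎

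Thus, for reversible closed loops, a boundedness assumption of the kind made in [5]–[7] is also necessary, provided that the constraints may be rewritten and congruences are allowed.

### D. Deciding Existence for Nonnegative Weights

Suppose that $\mathcal L$ is built by conjunction and disjunction from constraints with nonnegative weights. Then $\mathcal L$ and $\mathcal A$ are downward closed, and the existence condition simplifies.

*Property* 2: If $\mathcal A$ is downward closed, an optimal net supervisor exists if and only if there is $B\in\mathbb N$ such that

$$m_\sigma+\mathbb N^{U_B(\sigma)}\subseteq\mathcal A\qquad\text{for all }\sigma\in L^{\rm opt}.\tag{4}$$

In that case some finite automaton is an optimal supervisor.

*Proof*: Necessity is Corollary 1 applied to the product. For sufficiency, store the marking with $\infty$ in each place that has ever exceeded $B$. Permit a transition when all markings below the new stored vector are admissible. By (4), the closed-loop language is $L^{\rm opt}$. ∎

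The last sentence of Property 2 can also be deduced from [12].

*Definition* 5: Let $A\subseteq\mathbb N^{P_0}$ be nonempty and downward closed. Its *transfer graph* has vertex set $P_0$. For $p\ne q$, it has an arc $p\to q$ if

i) $\mathbb N\mathbf 1_p+\mathbb N\mathbf 1_q\subseteq A$; and

ii) there is $c\in\mathbb N^{P_0}$ with $c+\mathbb N\mathbf 1_q\subseteq A$ and $c+\mathbf 1_p\notin A$.

An arc means that tokens can be moved freely from $p$ to $q$, and that an attempt to add $c$ then reveals whether $p$ is empty.

*Theorem* 5: Fix a nonempty downward-closed set $A\subseteq\mathbb N^{P_0}$. Consider the plants and logic expressions with $P\supseteq P_0$ and $\mathcal A=\{m\mid m|_{P_0}\in A\}$. For these instances, the existence of an optimal net supervisor is decidable if and only if the transfer graph of $A$ is acyclic.

The proof uses *machines with nested zero tests*. Such a machine has a finite control and linearly ordered nonnegative counters. It can increment and decrement counters, and it can test that an initial segment of them is zero. Reachability is decidable for these machines [22], and their languages over a one-letter alphabet are effectively regular [23, Main Theorem A and Section 1.2].

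*Proof*: *Acyclic case.* Order $P_0$ so that all arcs go forward, and put the other places last. Let $\theta\ge1$ exceed every entry of every minimal element of $\mathbb N^{P_0}\setminus A$. Then

$$m\in A\text{ and }m(p)\ge\theta\quad\Longrightarrow\quad m+\mathbb N\mathbf 1_p\subseteq A.\tag{5}$$

We first simulate $L^{\rm opt}$ by a machine with nested zero tests and one counter per place. Its control stores a set $U\subseteq P_0$ and the token counts of the places in $P_0\setminus U$. These counts are below $\theta$, and the corresponding counters are zero. All other token counts are kept in the counters. A control state is *safe* if every vector of $\mathbb N^{P_0}$ that agrees with the stored counts lies in $A$. Initially $U=\{p\in P_0\mid m_0(p)\ge\theta\}$, which is safe by (5).

A transition is simulated in four steps.

1) Fire it on the stored counts and the counters.
2) Choose an initial segment of $P_0$. For each place of $U$ in the segment, move fewer than $\theta$ tokens from its counter to the control, and remove the place from $U$. Test the segment for zero.
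3) Move each stored count that is at least $\theta$ to its counter, and add its place to $U$.
4) Continue only if the control state is safe.

Every simulated sequence lies in $L^{\rm opt}$. Conversely, suppose that the state is safe and that the transition leads to a marking whose restriction $m$ lies in $A$. Let $q$ be the first place of $U$ with $m(q)\ge\theta$, and choose the segment before $q$. If there is no such $q$, choose all of $P_0$. Step 2) can then succeed.

Let $p\in U$ come after $q$. Condition i) holds for $(p,q)$, because the old state was safe. Since $p\to q$ is not an arc, condition ii) fails. By (5), every $c\in A$ with $c\ge m$ satisfies $c+\mathbb N\mathbf 1_q\subseteq A$, and therefore $c+\mathbf 1_p\in A$. Every other place of the new set $U$ holds at least $\theta$ tokens, so (5) applies to it. Thus all places of the new set $U$ can be raised arbitrarily within $A$, and the new state is safe. Hence the machine simulates exactly $L^{\rm opt}$.

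For nonempty $Z\subseteq P_0$, let $I_Z$ be the set of $n$ for which some $\sigma\in L^{\rm opt}$ has the following two properties: each place of $Z$ holds at least $n$ tokens at some time, and $m_\sigma+\theta\sum_{p\in Z}\mathbf 1_p\notin\mathcal A$. By (5), condition (4) fails for every $B$ exactly when some $I_Z$ is infinite.

Extend the machine by an untested copy of each place of $Z$, frozen at a freely chosen moment. After the simulation, the machine checks the second property, which only requires lower bounds on token counts. It then decrements all copies together as often as it chooses, emitting a letter each time, and finally empties all counters. Its one-letter language represents $I_Z$. So finiteness of $I_Z$ is decidable, and Property 2 gives the decision procedure.

*Cyclic case.* It is undecidable whether the counters of a deterministic two-counter machine stay bounded, since otherwise halting would be decidable [24]. Given such a machine, we build a plant with $\mathcal L=\mathcal A$, controllable transitions only, and a one-token control on new places.

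Counter values $i,j$ are represented by $2^i3^j$ tokens in one place of a cycle of the transfer graph, with the rest of $P_0$ empty. A *transfer* along an arc $p\to q$ of the cycle is a loop that moves tokens from $p$ to $q$. It may multiply their number by 2 or 3, divide it by 2 or 3, or keep it while counting modulo 6. The loop is left by a *test* transition that adds the vector $c$ of condition ii). The next transition removes $c$.

By i), all markings inside the loop are admissible. By ii) and downward closure, the test leads to an admissible marking exactly when $p$ is empty. So every completed transfer in $L^{\rm opt}$ is exact. An increment is a multiplying transfer. A zero test is a counting transfer, followed by a dividing transfer if the counter is to be decremented. Thus $L^{\rm opt}$ consists of the prefixes of one faithful simulation.

If the counters stay bounded, then (4) holds for large $B$, because $U_B(\sigma)$ is empty. Otherwise, for every $B$, some transfer starts with more than $B$ tokens in its source $p$. Just after its test, the marking is at least $c$, so adding $\mathbf 1_p$ leaves $\mathcal A$, and (4) fails. By Property 2, an optimal net supervisor exists exactly when the counters stay bounded. ∎

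*Corollary* 2: The existence of an optimal net supervisor is undecidable for ordinary plants with one uncontrollable transition and the single constraint $m(p_0)\le0$.

*Proof*: Let the uncontrollable transition have input places $p_1,p_2,p_3$ and output place $p_0$. A marking is admissible exactly when $p_0$ and at least one input place are empty. The vectors $\mathbf 1_{p_2}+\mathbf 1_{p_3}$ and $\mathbf 1_{p_1}+\mathbf 1_{p_3}$ give the arcs $p_1\to p_2$ and $p_2\to p_1$. Use the construction above on this cycle. It needs only unit arcs if tokens are moved one at a time. The uncontrollable transition is never enabled in $\mathcal A$, so it does not change $L^{\rm opt}$. ∎

*Remark of Section IV*: The complementary-marking sets of [1] arise when a firing sequence passes from one disjunct to another. Theorem 3 says when a Petri net supervisor can follow all such passages. It must be possible to choose the disjuncts so that the receiving one has never been violated by more than a fixed amount.

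## V. EXAMPLES

**Example 1:** A fully controllable plant starts with $p_1,p_2,q_1,q_2$ empty. In a first phase it adds tokens to $p_1$ and $p_2$. It then moves irreversibly to a second phase, in which it adds tokens to $q_1$ and $q_2$. The legal-marking set is

$$m(q_1)-m(p_1)\le0\ \ \vee\ \ m(q_2)-m(p_2)\le0.$$

Both left-hand sides are unbounded above and below in the optimal closed loop. However, a disjunct that holds at the end of a sequence has held throughout it. So the two disjuncts with $b=0$ form an optimal switched monitor.

**Example 2:** Congruences cannot be omitted from Theorem 2. Let the places be $p$ and $q$, with $m_0=(1,0)$. Four controllable transitions add or remove two tokens in either place, and a fifth adds one token to $q$. The legal markings are those with $m(p)\ne m(q)$. Disabling the fifth transition enforces this requirement.

Suppose that a switched monitor whose cells all have modulus 1 is at least as permissive. For large $n$, a sequence that visits $(2n+1,0)$ and $(1,2n)$ deactivates every cell that has a weight vector with a positive entry. A cell that certifies this sequence is therefore nonempty and upward closed. It contains a marking with $m(p)=m(q)$, which is impossible.

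**Example 3:** An uncontrollable transition has input places $p_1,p_2$ and output place $p_0$, and the constraint is $m(p_0)\le0$. The transformation of [1] gives

$$m(p_0)+m(p_1)\le0\ \ \vee\ \ m(p_0)+m(p_2)\le0.$$

The transfer graph on these three places has no arcs. So the existence of an optimal net supervisor is decidable, whatever controllable part is attached.

The answer can be negative. Give $p_1$ and $p_2$ controllable source and sink transitions, and let $m_0=0$. Put $B+1$ tokens into $p_1$, remove them, and put one token into $p_2$. This violates (4). Hence the transformation is exact, yet no labeled Petri net implements it optimally.

**Example 4:** On markings with $m(p_8)=0$, the admissible-marking set computed in Example 1 of [1] is

$$m(p_1)+m(p_2)+m(p_3)+m(p_5)+\min\{m(p_4),m(p_5)\}+\min\{m(p_6),m(p_7)\}\le3.$$

The places $p_4$ and $p_7$ satisfy condition i). The vector $\mathbf 1_{p_4}+2\cdot\mathbf 1_{p_5}$ gives the arc $p_4\to p_7$, and $4\cdot\mathbf 1_{p_6}+3\cdot\mathbf 1_{p_7}$ gives the arc $p_7\to p_4$. This set therefore lies on the undecidable side of Theorem 5.

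## VI. CONCLUSION

For fully observable plants and legal-marking sets given by linear constraints, monitor places with modular counting and switching are as permissive as arbitrary labeled Petri net supervisors. This gives a necessary and sufficient condition for an optimal Petri net supervisor to exist. For downward-closed admissible-marking sets, the transfer graph determines whether that condition is decidable. The proofs give no useful bound on the number of monitors. Unobservable transitions, and a decidability classification for weights of both signs, are not covered.
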